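# Test-time Verification with Unknown Likelihood Ratios: Coverage, Compute, & Sub-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Bullo, Basu, and Gündüz computed the exact sub-optimality of verifier-based sampling under a $\chi^2$ coverage constraint with parameter $\beta$. Their samplers need a binary verifier and must be told the probability of passing it. We remove both assumptions and determine what this costs. For binary verifiers, we give a sampler that knows nothing about the generator, always meets the constraint, and keeps a $1-\varepsilon$ fraction of their policy improvement in all three coverage regimes. For $\beta\ge3/2$, its expected number of proposals is optimal up to a universal constant at every pass probability simultaneously. For scores in $[0,1]$ and $\beta\ge2$, coming within $\varepsilon$ of the best covered score takes $\Theta(\beta/\varepsilon)$ proposals when the score distribution is known, and $\Theta(\beta/\varepsilon^2)$ when it is not. If the sampler may exceed the $\chi^2$ radius by a fixed non-integer factor $\kappa>1$, the complexity is $\Theta(\beta\varepsilon^{-2^k/(2^k-1)})$ with $k=\lfloor\kappa\rfloor$. The known-distribution rate returns at $\kappa\sim\log_2\log_2(1/\varepsilon)$.

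## 1 Motivations & Contributions

Test-time verification draws several responses from a language model and lets a verifier choose among them. A coverage constraint limits how far the chosen response's distribution may move from the model's. Mukherjee et al. (2025) analyze this problem exactly for binary verifiers. Their main result is that sequential rejection sampling (SRS) and sequential maximal coupling (SMC) have sub-optimality $\mathrm{OTC}\cdot(1-\alpha J)$. Here OTC is a transport cost, $J$ is the verifier's Youden index, and $\alpha$ depends on the coverage regime.

Both algorithms take as input the probability $s_{\rm ver}$ that a response passes the verifier. This number varies with the prompt, and underestimating it can break the constraint. Mukherjee et al. leave open how to sample when the likelihood ratio is unknown, and how to treat general reward models. We ask:

> *How many proposals does it take to compete with the optimal covered policy, under a guaranteed coverage constraint, when nothing is known about the distribution of the verifier's scores?*

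**I. The three-regime formula without $s_{\rm ver}$.** Our race-and-walk sampler (RaW) always meets the constraint and has sub-optimality $\mathrm{OTC}\cdot(1-\vartheta\alpha J)$ with $\vartheta\in[1-\varepsilon,1]$. Its cost is at most that of SRS plus an explicit overhead (Theorem 3.1).

**II. Optimality on every instance.** For $\beta\ge3/2$, every sampler with this guarantee pays the same cost, up to a universal constant, at each value of $s_{\rm ver}$. The choice $\varepsilon=0$ is impossible (Theorem 3.2). Fixed batches are quadratically worse in $1/\varepsilon$ (Corollary 3.3).

**III. Real-valued verifiers.** Three score values already make an unknown distribution quadratically more expensive, even for sequential samplers. Relaxing coverage helps in discrete steps: the exponent of $1/\varepsilon$ falls through $2,\ 4/3,\ 8/7,\dots$ as the relaxation factor crosses the integers (Theorems 3.4 and 3.5).

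| Verifier | Score law | Protocol | $\chi^2$ radius | Proposals |
|---|---|---|---|---|
| binary or real | known | sequential | $\beta-1$ | $\beta/\varepsilon$ |
| binary | unknown | sequential | $\beta-1$ | $\beta/\varepsilon$ |
| binary | unknown | batched | $\beta-1$ | $\beta/\varepsilon^2$ |
| real | unknown | either | $\beta-1$ | $\beta/\varepsilon^2$ |
| real | unknown | sequential | $\kappa(\beta-1)$, $k<\kappa<k+1$ | $\beta\varepsilon^{-2^k/(2^k-1)}$ |

*Table 1: Worst-case expected number of proposals for regret $\varepsilon$, with $\beta\ge2$ and $\varepsilon$ small. Each entry is tight up to constants depending only on $\kappa$.*

Appendix A discusses earlier work and the tools we borrow.

## 2 Formulation: Test-time Verification without the Score Law

Fix a prompt. Let $\mu$ be the generator's law on responses. Let $r^\star=\mathbf 1_{\mathcal S^\star}$ be the ground truth, with $s_\star\triangleq\mu(\mathcal S^\star)\in(0,1)$. Fix $\beta>1$ and put $b\triangleq\beta-1$. A law $\nu$ is *covered* if $\chi^2(\nu\|\mu)\triangleq\int(d\nu/d\mu)^2d\mu-1\le b$. Write $V(r)$ for the maximum of $\int r\,d\nu$ over covered laws. If $r$ is the indicator of a set of mass $s$, then (Mukherjee et al., 2025, Theorem 2.1)
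$$V(r)=1\wedge m_\beta(s),\qquad m_\beta(s)\triangleq s+\sqrt{bs(1-s)}.$$
For an algorithm $\mathfrak A$ with output law $\nu_{\mathfrak A}$, define
$$\mathrm{SubOpt}(\mathfrak A)\triangleq V(r^\star)-\nu_{\mathfrak A}(\mathcal S^\star),\qquad \mathrm{OTC}\triangleq V(r^\star)-s_\star .$$
Throughout, $C$ and $c$ denote positive universal constants.

**Oblivious samplers.** A verifier is a score function $\widehat r$ with values in $[0,1]$. A sampler draws independent $Y_1,Y_2,\dots\sim\mu$, stops at an almost surely finite time $\tau$, and returns one of $Y_1,\dots,Y_\tau$. It is *batched* if $\tau$ is deterministic. It is *oblivious* if its decisions use only the observed scores, internal randomness, and design parameters such as $\beta$. The density $d\nu_{\mathfrak A}/d\mu$ is then a function of the score.

The benchmark is a covered law $\widehat\nu$ attaining $V(\widehat r)$. By conditioning, we may take its density to be a function of the score too. Define the *regret*
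$$\mathrm{Reg}(\mathfrak A)\triangleq V(\widehat r)-\int\widehat r\,d\nu_{\mathfrak A}.$$

**Lemma 2.1 (Regret and Sub-optimality).** *Let $\mathfrak A$ be oblivious with $\chi^2(\nu_{\mathfrak A}\|\mu)\le\kappa b$. For real $c_0,c_1$, put $\xi\triangleq\|\mathbb E_\mu[r^\star\mid\widehat r]-c_0-c_1\widehat r\|_{L^2(\mu)}$. Then*
$$\big|\mathrm{SubOpt}(\mathfrak A)-\mathrm{SubOpt}(\widehat\nu)-c_1\mathrm{Reg}(\mathfrak A)\big|\le(1+\sqrt\kappa)\sqrt b\,\xi .$$

For a calibrated verifier, regret is therefore exactly the excess sub-optimality over $\widehat\nu$. Every binary verifier has $\xi=0$ for some $c_0$ and some $c_1\in[-1,1]$. The next lemma is the standard baseline from truncated rejection sampling (cf. Block and Polyanskiy, 2023).

**Lemma 2.2 (Known Score Law).** *Let $\beta\ge2$ and $\varepsilon\le1/4$. If the score law is known, $C\beta/\varepsilon$ expected proposals suffice for a covered output with regret at most $\varepsilon$. On some binary instance, this regret requires $b/(8\varepsilon)$ expected proposals, even if the output need not be covered.*

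**Binary verifiers.** Let $\widehat r=\mathbf 1_{\widehat{\mathcal S}}$ and $s=s_{\rm ver}\triangleq\mu(\widehat{\mathcal S})\in(0,1)$. Let $J$ be the true positive rate minus the false positive rate. An oblivious sampler has output law
$$\nu_{\mathfrak A}=(1-t)\mu+t\,\mu(\cdot\mid\widehat{\mathcal S})$$
for some $t=t(s)\le1$. This law has divergence $t^2(1-s)/s$, so the largest covered choice of $t$ is
$$t^\star\triangleq1\wedge\sqrt x,\qquad\text{where}\quad x\triangleq\frac{bs}{1-s}.$$
Since $\mu(\mathcal S^\star\mid\widehat{\mathcal S})-s_\star=s_\star(1-s_\star)J/s$, we have
$$\mathrm{SubOpt}(\mathfrak A)=\mathrm{OTC}\cdot\Big(1-\frac t{t^\star}\,\alpha J\Big),\qquad\alpha\triangleq\frac{t^\star s_\star(1-s_\star)}{s\cdot\mathrm{OTC}}.\tag{1}$$
This $\alpha$ is the coefficient of Mukherjee et al. (2025, Theorem 3.6) in each of their three regimes. Given $s$, SRS and SMC achieve $t=t^\star$ at expected cost
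$$M\triangleq\frac{1\wedge m_\beta(s)}s=1+\frac b{\sqrt x\vee x}.\tag{2}$$
Call an oblivious sampler *$\varepsilon$-competitive* if $(1-\varepsilon)t^\star\le t\le t^\star$ for every $s\in(0,1)$. By (1), this means that it is always covered and keeps a $1-\varepsilon$ fraction of the policy improvement of SRS.

## 3 Algorithms & Analyses: Binary and Real-valued Verifiers

Pseudo-codes are in Appendix B, and proofs are in Appendices C–I.

### 3.1 Binary Verifiers: RaW

**Race-and-walk (RaW, Algorithm 1).** If the first response fails verification, the target law keeps it with probability $1-t^\star$ and otherwise replaces it by a verified one. RaW uses the factorization
$$1-t^\star=\frac1{1+\sqrt x}\cdot(1-x)_+ .$$
The first factor is the probability that unverified responses beat verified ones in a race with a random handicap, namely the square of a Cauchy variable. The second is the escape probability of a random walk driven by the verifier. RaW realizes the first factor exactly and stops the walk at a concave boundary. Stopping early can only lower $t$, which preserves coverage. Its overhead is governed by
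$$W\triangleq\beta\cdot\frac{\ln\big(e+(1-x)_+/\varepsilon\big)}{|1-x|+\varepsilon}\ \le\ \frac\beta\varepsilon .$$

**Theorem 3.1 (Sub-optimality and Complexity of RaW).** *Let $\beta>1$ and $\varepsilon\in(0,1/2]$. For every generator, ground truth, and binary verifier with $s\in(0,1)$, the output of RaW is covered, and*
$$\mathrm{SubOpt}(\mathrm{RaW})=\mathrm{OTC}\cdot(1-\vartheta\alpha J)\ \text{ with }\ \vartheta\in[1-\varepsilon,1],\qquad\mathbb E[\tau]\le M+1+CW .$$

**Theorem 3.2 (Pointwise Lower Bound).** *Let $\beta>1$ and $\varepsilon\in(0,1/2]$. Every $\varepsilon$-competitive sampler satisfies, at every $s\in(0,1)$,*
$$\mathbb E[\tau]\ge\max\big\{(1-\varepsilon)M,\ c\,\big(1\wedge(x+b)\big)\,W\big\}.$$
*No sampler is $0$-competitive.*

**Interpreting the results.** If $\beta\ge3/2$ or $x\ge1/2$, the optimal cost at $s$ is $\Theta(M+W)$, and RaW attains it at all such $s$ at once. In the remaining case RaW is within a factor $O(\log(1/\varepsilon))$ of optimal.

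On hard prompts, not knowing $s$ is asymptotically free, since $\mathbb E[\tau]\le(1+o(1))M$ as $s\to0$. For $x\ge2$ the cost is $O(M)$, however small $\varepsilon$ is. The worst case is the boundary $\beta=1/s$, where $x=1$. There SRS uses $\beta$ proposals, while every competitive sampler needs order $\beta/\varepsilon$.

**Corollary 3.3 (Sequential versus Batched).** *Let $\beta\ge2$ and $\varepsilon<1/128$. Consider oblivious samplers that are covered and have regret at most $\varepsilon$ for every binary verifier. The optimal worst-case cost is $\Theta(\beta/\varepsilon)$ for sequential samplers and $\Theta(\beta/\varepsilon^2)$ for batched ones.*

### 3.2 Real-valued Verifiers: Layered Resampling

Consider oblivious samplers that, for every score law on $[0,1]$, satisfy
$$\chi^2(\nu_{\mathfrak A}\|\mu)\le\kappa b\qquad\text{and}\qquad\mathrm{Reg}(\mathfrak A)\le\varepsilon .$$
Let $\mathsf N(\varepsilon,\kappa)$ be the infimum of their worst-case expected costs. The benchmark in the regret still has radius $b$. Put $e_k\triangleq1/(1-2^{-k})$.

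**Layered resampling (LR, Algorithm 3).** The simplest oblivious method solves the coverage problem on one batch and samples from the solution (Algorithm 2). LR instead cuts the unknown target density into $k$ horizontal layers. A high layer concerns rare responses and needs a large batch. It also carries little mass, so that batch is seldom drawn. Each layer receives its own coverage budget, and caps on the layers make these budgets add.

**Theorem 3.4 (Complexity of LR).**

1. *For every $\beta>1$, Algorithm 2 with batch size $n$ is covered and has regret at most $\frac12\sqrt{b/n}$.*
2. *For $\beta\ge2$, integer $k\ge1$, $\delta\in(0,1]$, and $\varepsilon\in(0,1/2]$, LR gives*
$$\mathsf N\big(\varepsilon,(1+\delta)k\big)\le C\delta^{-5}\beta\,\varepsilon^{-e_k}.$$

One might hope that the layers could share a budget. However, a sampler that has not yet seen a rare, high score must spend its budget on the scores it has seen. If the rare score exists, it must spend the budget again. Iterating this argument gives a matching lower bound.

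**Theorem 3.5 (Lower Bound under Relaxed Coverage).** *Let $\beta\ge2$, let $k\ge1$ be an integer, and let $\delta\in(0,1)$. Put $\theta\triangleq\delta/(8(k+1))$. If $\kappa\le(1-\delta)(k+1)$ and $\varepsilon\le\theta^{k+2}$, then*
$$\mathsf N(\varepsilon,\kappa)\ge b\,\big(\theta^{k+2}/\varepsilon\big)^{e_k}.$$
*This holds already for calibrated verifiers with $k+2$ score values.*

**Corollary 3.6 (Coverage–Compute Staircase).** *Let $\beta\ge2$ and $\varepsilon\to0$.*

1. *For $\kappa=1$ and for each fixed non-integer $\kappa>1$, we have $\mathsf N(\varepsilon,\kappa)=\Theta(\beta\varepsilon^{-e_{\lfloor\kappa\rfloor}})$, with constants depending only on $\kappa$.*
2. *Fix $\zeta\in(0,1)$. If $\kappa=(1+\zeta)\log_2\log_2(1/\varepsilon)$, then $\mathsf N=\Theta(\beta/\varepsilon)$. If $\kappa=(1-\zeta)\log_2\log_2(1/\varepsilon)$, then $\varepsilon\mathsf N/\beta\to\infty$.*

**Interpreting the results.** The advantage of sequential sampling in Corollary 3.3 disappears with a third score value. Multiplying the $\chi^2$ radius by $1.99$ leaves the cost at order $\varepsilon^{-2}$, while multiplying it by $2.01$ lowers the cost to order $\varepsilon^{-4/3}$.

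## 4 Discussions and Future Works

Mukherjee et al. (2025) conjecture, informally, that sampling with an unknown likelihood ratio forces a balance between exploration and exploitation. Our results quantify that balance. With a binary verifier, no estimate of the ratio is needed, and the unavoidable overhead peaks at one regime boundary. With real-valued scores, the overhead changes the minimax exponent.

Some cases remain open. At integer $\kappa\ge2$, our bounds place the exponent between $e_\kappa$ and $e_{\kappa-1}$ without determining it. The binary bounds can differ by a logarithmic factor when both $b$ and $x$ are small. Our lower bounds for oblivious samplers do not address access to the generator's log-probabilities. Finally, for miscalibrated real-valued verifiers, regret controls sub-optimality only up to the error in Lemma 2.1.

# Appendix

## A Literature Review

**Verifier-based sampling.** The closest work is Mukherjee et al. (2025), from which we take the model and the values of $\alpha$ and $M$. Dorner et al. (2025) relate accuracy and compute to the ROC curve, without a coverage constraint. Huang et al. (2025) estimate the normalizer of a $\chi^2$-penalized policy with a given penalty. Under a prescribed radius, the appropriate penalty is itself unknown. Sriraman and Block (2026) study win-rate regret. Block and Polyanskiy (2023) treat known likelihood ratios. Jiang et al. (2026) treat an unknown source with a given target, whereas our target depends on the source.

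**Bernoulli factories.** The binary problem asks for a coin of bias close to $t^\star(s)$, given coins of bias $s$. The impossibility of $\varepsilon=0$ also follows from Keane and O'Brien (1994). Our duel is the logistic factory of Huber (2017). Random walks for linear functions appear there and in Nacu and Peres (2005), and Mendo (2019) treats square roots. Composing such factories simulates $\sqrt x$ exactly under a promise that $x$ is bounded away from $1$ from below. Theorems 3.1 and 3.2 need no promise and identify the cost at each $x$. The shape of our stopping boundary follows Lai (1988).

**Empirical reweighting.** The regret of Algorithm 2 is the bias of a mini-batch robust risk. Levy et al. (2020) bound it by $O(\sqrt{\beta\log n/n})$, using a decomposition into tail averages that we also use. Mandal (2026) gives $O(\sqrt{\beta/n})$. Part 1 of Theorem 3.4 only sharpens the constant and replaces $\beta$ by $b$. Drawing large batches rarely is familiar from multilevel Monte Carlo (Blanchet and Glynn, 2015). Grids with exponents $1-2^{-j}$ are familiar from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). We know of no earlier result of the form of Corollary 3.6.

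## B Algorithm Pseudo-codes

**Subroutine $\mathrm{Duel}(u)$, for $u>0$.** Draw responses one at a time. After a verified response, stop with a *win* with probability $b/(b\vee u)$. After an unverified response, stop with a *loss* with probability $u/(b\vee u)$. Each draw ends the duel with probability $(1-s)(x+u)/(b\vee u)$, so
$$\mathbb P(\text{win})=\frac x{x+u},\qquad\mathbb E[\text{length}]=\frac{b\vee u}{(1-s)(x+u)}.\tag{3}$$

**Algorithm 1: Race-and-Walk.** Put $L\triangleq\lceil4/\varepsilon\rceil$, $\lambda_i\triangleq2^{i-1}\varepsilon$, and
$$\Gamma(n)\triangleq L\wedge\min_{i\ge1:\ \lambda_i\le1}\Big(\frac{\lambda_in}2+\frac{2i}{\lambda_i}\Big).$$

1. Draw $Y_1$. If it is verified, return it.
2. Draw a standard Cauchy variable $Z$, put $U=Z^2$, and run $\mathrm{Duel}(U)$. On a win, return the last response drawn.
3. Set $X_0=1$. For $n=1,2,\dots$, run $\mathrm{Duel}(1)$. Set $X_n=X_{n-1}-1$ on a win and $X_n=X_{n-1}+1$ on a loss. If $X_n=0$, return the last response drawn. If $X_n\ge\Gamma(n)$, return $Y_1$.

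Below, $\langle\cdot\rangle$ denotes an average over the current batch, and $R_i=\widehat r(Y_i)$. Among several maximizers we take the one of least Euclidean norm.

**Algorithm 2: One-batch Resampling.** Draw $n$ responses. Maximize $\langle wR\rangle$ over $w\ge0$ with $\langle w\rangle=1$ and $\langle w^2\rangle\le\beta$. Return $Y_i$ with probability $w_i/n$.

**Algorithm 3: Layered Resampling.** If $2^k>1/\varepsilon$, first replace $k$ by $\lfloor\log_2(1/\varepsilon)\rfloor$. Put
$$\gamma\triangleq\frac\delta{20},\quad\Lambda\triangleq(1+\gamma)^3,\quad D\triangleq\Big(\frac{2^{-k}}\varepsilon\Big)^{e_k}\ge1,\quad K_0\triangleq0,\quad K_j\triangleq\frac\beta\gamma\,2^jD^{1-2^{-j}}\ \ (1\le j\le k).$$
For $0\le j<k$, put
$$H_j\triangleq K_{j+1}-K_j,\qquad a_j\triangleq\gamma\beta/K_{j+1}^2,\qquad\psi_j(w)\triangleq w(w+2K_j).$$
Layer $0$ has batch size $n_0\triangleq\lceil\gamma^{-2}\max\{1/a_0,\,4\beta/\varepsilon\}\rceil$ and budget $Q_0\triangleq(1+\gamma)\beta$. Layer $j\ge1$ has batch size $n_j\triangleq\lceil\gamma^{-2}/a_j\rceil$, budget $Q_j\triangleq b+2\gamma\beta$, and probability $\pi_j\triangleq\beta/K_j\le2^{-j}$.

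Let $\mathcal W_j$ be the set of $w\in[0,\Lambda H_j]^{n_j}$ with $\langle\psi_j(w/\Lambda)\rangle\le Q_j$, and with $\langle w\rangle=1$ if $j=0$ or $\langle w\rangle\le\pi_j$ if $j\ge1$.

1. Draw $n_0$ responses and maximize $\langle wR\rangle$ over $\mathcal W_0$. Make $Y_i$ the incumbent with probability $w_i/n_0$. Call its score $\rho$.
2. Independently select at most one layer in $\{1,\dots,k-1\}$, choosing $j$ with probability $\pi_j$.
3. If $j$ is selected, draw $n_j$ fresh responses and maximize $\langle w(R-\rho)\rangle$ over $\mathcal W_j$. Replace the incumbent by $Y_i$ with probability $w_i/(n_j\pi_j)$.
4. Return the incumbent.

## C Auxiliary Lemmas

### C.1 Regret and Sub-optimality (Proof of Lemma 2.1)

Let $f=d\widehat\nu/d\mu-d\nu_{\mathfrak A}/d\mu$. It is a function of the score, has mean zero, and satisfies $\|f\|_2\le(1+\sqrt\kappa)\sqrt b$. The quantity to be bounded equals $\int f\cdot(\mathbb E_\mu[r^\star\mid\widehat r]-c_0-c_1\widehat r)\,d\mu$. Apply Cauchy–Schwarz. ∎

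### C.2 Known Score Law (Proof of Lemma 2.2)

Since $(z-K)_+\le z^2/(4K)$, every density $\eta$ with second moment at most $\beta$ satisfies
$$\int(\eta-K)_+\le\frac\beta{4K}.\tag{4}$$
Take $\eta=d\widehat\nu/d\mu$ and $K=\beta/(4\varepsilon)$. The density $(\eta\wedge K)+\int(\eta-K)_+\,d\mu$ has variance at most that of $\eta$, so it is covered. Its regret is at most $\varepsilon$ by (4). Rejection sampling draws from it at expected cost at most $K+1$.

For a binary verifier, a verified output requires a verified proposal. Wald's identity gives $\nu_{\mathfrak A}(\widehat{\mathcal S})\le s\,\mathbb E\tau$. Writing $\nu_{\mathfrak A}(\widehat{\mathcal S})=s+(1-s)t$, we get
$$\mathbb E\tau\ge1+bt/x.\tag{5}$$
Take $x=16\varepsilon^2$, so that $t^\star=4\varepsilon$ and $1-s=b/(x+b)\ge1/2$. The regret is $(1-s)(t^\star-t)$, which forces $t\ge2\varepsilon$. Now (5) gives $\mathbb E\tau\ge b/(8\varepsilon)$. ∎

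### C.3 The Stopped Walk

**Lemma C.1.** *Let $\sigma$ be the number of steps of the walk in Algorithm 1, and let $p(x)\triangleq\mathbb P(X_\sigma=0)$. Then*
$$(1-\varepsilon)(1\wedge x)\le p(x)\le1\wedge x,\qquad\frac{\beta\,\mathbb E\sigma}{1+x}\le CW .$$

*Proof.* The walk moves down with probability $x/(1+x)$. We have $\sigma\le\bar\sigma$, where $\bar\sigma$ is its first visit to $\{0,L\}$. Hence $\mathbb E\sigma<\infty$.

*Accuracy at $x=1$.* The stopped walk is a nonnegative martingale, so it reaches $L$ with probability at most $\varepsilon/4$. For $\lambda_i\le1$, the process $\sinh(\lambda_iX_n)/\cosh^n\lambda_i$, stopped at $\sigma$, is also a nonnegative martingale. It starts at $\sinh\lambda_i\le1.2\lambda_i$.

If $X_n\ge\lambda_in/2+2i/\lambda_i$, this martingale is at least $\sinh(2i)\ge e^{2i}/3$. Here we used $\cosh\lambda\le e^{\lambda^2/2}$ and $\sinh(u+v)\ge e^u\sinh v$ for $u,v\ge0$. The maximal inequality gives
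$$1-p(1)\le\frac\varepsilon4+3.6\,\varepsilon\sum_{i\ge1}2^{i-1}e^{-2i}<\varepsilon .$$

*Accuracy at other $x$.* For $x>1$, couple the walk to lie below the symmetric one. This shows $p(x)\ge p(1)$. For $x<1$, every path ending at $0$ has exactly one more down-step than up-steps. Its probability under $x$ is thus $x$ times its probability under $1/x$. So $p(x)=x\,p(1/x)$, which completes the first claim.

*Duration.* Let $d\triangleq(1-x)/(1+x)$ be the drift. For $x\ne1$, the gambler's ruin formula gives
$$\mathbb E\bar\sigma=\frac1d\Big(\frac{L(1-x)}{1-x^L}-1\Big)=(1+x)\sum_{i=0}^{L-1}\frac{1-x^i}{1-x^L}\le2L,$$
because each summand is at most $1\wedge x^{-1}$. For $x=1$ we have $\mathbb E\bar\sigma=L-1$. Thus $\mathbb E\sigma\le9/\varepsilon$ always.

Wald's identity reads $\mathbb EX_\sigma=1+d\,\mathbb E\sigma$. If $d<0$, it gives $\mathbb E\sigma\le1/|d|$.

If $d\ge\varepsilon$, choose $i$ with $\lambda_i\le d<2\lambda_i$. Since $X_{\sigma-1}<\Gamma(\sigma-1)$, we have $X_\sigma\le\lambda_i\sigma/2+3i/\lambda_i$. Also $X_\sigma=0$ except with probability $1-p(x)\le1-x+\varepsilon\le3d$. Therefore
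$$d\,\mathbb E\sigma\le\frac d2\,\mathbb E\sigma+\frac{9di}{\lambda_i},\qquad\text{so}\qquad\mathbb E\sigma\le\frac{36\log_2(2d/\varepsilon)}d .$$
The three bounds together give $\mathbb E\sigma\le C\ln(e+d_+/\varepsilon)/(|d|+\varepsilon)$. To finish, use $(1+x)|d|=|1-x|$ and $d_+\le(1-x)_+$. ∎

### C.4 Weighted Batches

**Lemma C.2.** *Let $Y_1,\dots,Y_n$ be independent with law $\mu$, and let $w\in[0,H]^n$ be any random weights. The measure $A\mapsto\mathbb E\langle w\mathbf 1\{Y\in A\}\rangle$ has a $\mu$-density $f\le H$. For continuous convex $\psi$, we have $\int\psi(f)\,d\mu\le\mathbb E\langle\psi(w)\rangle$.*

*Proof.* Take an independent uniform index $I$. Then $Y_I\sim\mu$ and $f(Y_I)=\mathbb E[w_I\mid Y_I]$. Apply Jensen's inequality. ∎

Let $q$ be the nonincreasing quantile function of the score on $(0,1)$, and let $S(u)\triangleq\mu(\widehat r>u)$. For integrable $h\ge0$ on $(0,1)$, put $G_h(s)\triangleq\int_0^sh$. The *rank weights* of $h$ assign $n\int_{(i-1)/n}^{i/n}h$ to the $i$th largest score in a batch of size $n$, with ties broken arbitrarily. Write $\mathsf B_nG(s)\triangleq\mathbb E\,G(\widehat s)$, where $n\widehat s\sim\mathrm{Bin}(n,s)$.

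**Lemma C.3.** *Let $w$ be the rank weights of $h$.*

1. *We have $\langle w\rangle=\int h$, $\ \max_i w_i\le\sup h$, and $\langle\psi(w)\rangle\le\int\psi(h)$ for convex $\psi$.*
2. *For $\rho\in[0,1]$,*
$$\int h\,(q-\rho)_+=\int_\rho^1G_h(S(u))\,du,\qquad\mathbb E\langle w(R-\rho)_+\rangle=\int_\rho^1\mathsf B_nG_h(S(u))\,du .$$
3. *If $h$ is nonincreasing and is constant on $(0,a)$, then $\mathsf B_nG_h\ge\big(1-\frac1{2\sqrt{na}}\big)G_h$.*

*Proof.* Part 1 follows from the definition and Jensen's inequality.

For part 2, note that $\int h\mathbf 1\{q>u\}=G_h(S(u))$ and $\langle w\mathbf 1\{R>u\}\rangle=G_h(\langle\mathbf 1\{R>u\}\rangle)$. Take expectations and integrate over $u$.

For part 3, $h$ is a positive mixture of indicators $\mathbf 1_{(0,v)}$ with $v\in[a,1]$. It therefore suffices to treat $G(s)=s\wedge v$. The Bernstein operator $\mathsf B_n$ preserves monotonicity and concavity, and $\mathsf B_nG(0)=0$. Hence $\mathsf B_nG(s)\ge(1\wedge\frac sv)\,\mathsf B_nG(v)$. Finally, $\mathsf B_nG(v)=v-\frac12\mathbb E|\widehat s-v|\ge v-\frac12\sqrt{v/n}$. ∎

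## D Sub-optimality and Complexity of RaW (Proof of Theorem 3.1)

**Sub-optimality.** By (3) and partial fractions, the race in step 2 is lost with probability
$$\mathbb E\frac U{x+U}=\frac1\pi\int_{\mathbb R}\frac{z^2\,dz}{(x+z^2)(1+z^2)}=\frac1{1+\sqrt x}.\tag{6}$$
The output is unverified exactly when $Y_1$ is unverified, the race is lost, and the walk misses $0$. This probability equals $(1-s)(1-t)$, so $1-t=(1-p(x))/(1+\sqrt x)$. By Lemma C.1,
$$t^\star-t=\frac{(1\wedge x)-p(x)}{1+\sqrt x}\in[0,\varepsilon t^\star].$$
Thus RaW is covered, and (1) gives the formula with $\vartheta=t/t^\star$.

**Computational complexity.** Step 2 is reached with probability $1-s$. By (3), (6), and Wald's identity for the duel lengths,
$$\mathbb E\tau=1+\mathbb E\frac{b\vee U}{x+U}+\frac1{1+\sqrt x}\cdot\frac{b\vee1}{1+x}\,\mathbb E\sigma .\tag{7}$$
The last term is at most $CW$ by Lemma C.1. By $b\vee U\le b+U$, (6), and (2), the middle term is at most
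$$\frac b{\sqrt x+x}+\frac1{1+\sqrt x}\le(M-1)+1 .\qquad∎$$

## E Pointwise Lower Bound (Proof of Theorem 3.2)

Index instances by $x$, so that the pass probability is $s_x=x/(x+b)$. Let $A$ be the event that the output is unverified. Since $t^\star-\varepsilon\le t\le t^\star$,
$$\frac b{x+b}(1-\sqrt x)_+\le\mathbb P_x(A)\le\frac b{x+b}\big((1-\sqrt x)_++\varepsilon\big).\tag{8}$$
We also use $(1-x)_+/2\le(1-\sqrt x)_+\le(1-x)_+$. The bound $\mathbb E_x\tau\ge(1-\varepsilon)M$ follows from (5).

**Step 1: the bound without the logarithm.** Put $\omega\triangleq|1-x|+\varepsilon$. We show that $\mathbb E_x\tau\ge c\beta/\omega$. If $\omega>1/16$, this follows from $M\ge\beta/(1\vee x)\ge\beta/(17\omega)$.

Otherwise put $z\triangleq1-8\omega\in[1/2,x)$. By (8),
$$\mathbb P_x(A)\le\frac{b\omega}{x+b},\qquad\mathbb P_z(A)\ge\frac{4b\omega}{x+b}.$$
Write $\mathrm{kl}$ for the Bernoulli relative entropy. For any event determined at an almost surely finite stopping time, the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states
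$$\mathbb E_x\tau\cdot\mathrm{kl}(s_x,s_z)\ge\mathrm{kl}\big(\mathbb P_x(A),\mathbb P_z(A)\big).$$
The right side is at least $\big(\sqrt{\mathbb P_z(A)}-\sqrt{\mathbb P_x(A)}\big)^2\ge b\omega/(x+b)$. Since $x-z\le9\omega$,
$$\mathrm{kl}(s_x,s_z)\le\frac{(s_x-s_z)^2}{s_z(1-s_z)}=\frac{b(x-z)^2}{z(x+b)^2}\le\frac{162\,b\,\omega^2}{(x+b)^2}.$$
Hence $\mathbb E_x\tau\ge(x+b)/(162\omega)\ge\beta/(173\omega)$.

**Step 2: a tail bound.** Suppose $\Delta\triangleq1-x>32\varepsilon$. We compare the instances $x^2$, $x$, and $1$. A string $y$ of $n$ verifier outputs with $j$ ones has probability $x^jb^{n-j}/(x+b)^n$. Therefore
$$\mathbb P_x(y)^2=\phi^n\,\mathbb P_1(y)\,\mathbb P_{x^2}(y),\qquad\phi\triangleq\frac{(1+b)(x^2+b)}{(x+b)^2}=1+\frac{b\Delta^2}{(x+b)^2}.$$
Given $y$, the probability of $A\cap\{\tau\le n\}$ does not depend on the instance. Cauchy–Schwarz and (8) give
$$\mathbb P_x(A,\ \tau\le n)^2\le\phi^n\,\mathbb P_1(A)\,\mathbb P_{x^2}(A)\le\phi^n\,\frac{2b^2\varepsilon\Delta}{(x+b)^2}.$$
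Take $n=\lfloor n^*\rfloor$, where $n^*\triangleq\frac{(x+b)^2}{b\Delta^2}\ln\frac\Delta{32\varepsilon}$. Then $\phi^n\le\Delta/(32\varepsilon)$, so $\mathbb P_x(A,\ \tau\le n)\le\frac{b\Delta}{4(x+b)}$. By (8), $\mathbb P_x(A)$ is at least twice this bound. Thus
$$\mathbb P_x(\tau>n^*)\ge\frac{b\Delta}{4(x+b)},\qquad\mathbb E_x\tau\ge\frac{x+b}{4\Delta}\ln\frac\Delta{32\varepsilon}.\tag{9}$$

**Conclusion.** If $(1-x)_+\le1024\varepsilon$, the logarithm in $W$ is bounded and Step 1 suffices. Otherwise $\ln\frac\Delta{32\varepsilon}\ge\frac14\ln(e+\Delta/\varepsilon)$. The claim then follows from (9) and $x+b\ge\frac\beta2(1\wedge(x+b))$.

A $0$-competitive sampler would satisfy (9) at $x=1/2$ for arbitrarily small $\varepsilon$. This would give $\mathbb P_x(\tau=\infty)>0$, a contradiction. ∎

## F Sequential versus Batched (Proof of Corollary 3.3)

**Sequential.** Run RaW with $U$ replaced by $U\vee\varepsilon^2$. This lowers $t$ by at most $\mathbb P(U<\varepsilon^2)\le\varepsilon$ and keeps $t\ge0$. The output is therefore covered and has regret at most $2\varepsilon$. The middle term of (7) is now at most $1+b\,\mathbb E[(U\vee\varepsilon^2)^{-1}]\le1+4b/(\pi\varepsilon)$. The walk contributes at most $CW\le C\beta/\varepsilon$. These cost bounds also hold at $s=0$, and $s=1$ is trivial. Replace $\varepsilon$ by $\varepsilon/2$. The lower bound is Lemma 2.2.

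**Batched.** The upper bound is part 1 of Theorem 3.4. For the lower bound, $x\le1$ implies $1-s\ge1/2$. Coverage and regret at most $\varepsilon$ then give (8) for all $x\le1$, with $2\varepsilon$ in place of $\varepsilon$. Step 2 of Appendix E uses only such $x$. With $\Delta=128\varepsilon$, (9) shows that $\tau>b\ln2/(128\varepsilon)^2$ with positive probability. ∎

## G Complexity of LR (Proof of Theorem 3.4)

Let $\eta$ be the nonincreasing rearrangement of $d\widehat\nu/d\mu$ on $(0,1)$. Then $\int\eta=1$ and $\int\eta^2\le\beta$. The Hardy–Littlewood inequality gives $V(\widehat r)\le\int\eta q$. The algorithms do not know $\eta$. We use it only to exhibit feasible weights, whose objective the maximizing weights must match or exceed.

### G.1 One Batch

Coverage follows from Lemma C.2 with $\psi(w)=w^2$. The rank weights of $\eta$ are feasible. By Lemma C.3(2) with $\rho=0$, the regret is at most $\sup_s(G_\eta-\mathsf B_nG_\eta)(s)$.

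Put $F(s)\triangleq G_\eta(s)-s=\int(\eta-1)(\mathbf 1_{(0,s)}-s)$. Cauchy–Schwarz gives $F(s)\le\sqrt{bs(1-s)}$. Since $F$ is concave and vanishes at $0$ and $1$, for $s\in(0,1)$ we have
$$F(\widehat s)\ge F(s)\Big(1-\frac{(s-\widehat s)_+}s-\frac{(\widehat s-s)_+}{1-s}\Big).$$
Both positive parts have expectation $\frac12\mathbb E|\widehat s-s|\le\frac12\sqrt{s(1-s)/n}$. Hence
$$(G_\eta-\mathsf B_nG_\eta)(s)=F(s)-\mathbb EF(\widehat s)\le\frac{F(s)}{2\sqrt{ns(1-s)}}\le\frac12\sqrt{\frac bn}.$$
The difference vanishes at $s\in\{0,1\}$. ∎

### G.2 Several Layers

For $k'=\lfloor\log_2(1/\varepsilon)\rfloor$ we have $\varepsilon^{-e_{k'}}\le4/\varepsilon$. Replacing a larger $k$ by $k'$ is therefore harmless, and we assume $2^k\le1/\varepsilon$.

**Coverage.** Let $f_j\le\Lambda H_j$ be the density that Lemma C.2 assigns to the weights of layer $j$. The first incumbent has density $f_0$. For $j\ge1$, the factors $\pi_j$ and $1/\pi_j$ cancel, so replacements from layer $j$ contribute density $f_j$. Thus $d\nu_{\rm LR}/d\mu\le\sum_jf_j$.

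Since $\sum_{i<j}f_i\le\Lambda K_j$,
$$\Big(\sum_jf_j\Big)^2=\sum_jf_j\Big(f_j+2\sum_{i<j}f_i\Big)\le\Lambda^2\sum_j\psi_j(f_j/\Lambda).$$
By Lemma C.2, the integral of the right side is at most $\Lambda^2\sum_jQ_j\le\Lambda^2(1+kb+2k\gamma\beta)$. Using $\beta\le2b$, $kb\ge1$, and $\gamma\le1/20$, we get
$$\chi^2(\nu_{\rm LR}\|\mu)\le kb\big(\Lambda^2(2+4\gamma)-1\big)\le kb\,(2e^{8\gamma}-1)\le(1+\delta)kb .$$

**Slicing the target.** For $0\le j<k$, let $h_j\triangleq(\eta-K_j)_+\wedge H_j$. Then
$$\sum_jh_j=\eta\wedge K_k,\qquad\sum_j\psi_j(h_j)=(\eta\wedge K_k)^2 .$$
Put $T\triangleq1-\int h_0$. By (4), $T\le\gamma/8$. Hence $1-\gamma\le(1-T)^2\le\int\psi_0(h_0)\le\beta$, and so $\int\psi_j(h_j)\le b+\gamma$ for $j\ge1$.

Let $\bar h_j$ equal $H_j$ on $(0,a_j)$ and $h_j$ elsewhere. It is nonincreasing, and $h_j\le\bar h_j\le H_j$. Since $a_j\psi_j(H_j)\le a_jK_{j+1}^2=\gamma\beta$,
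$$\int\psi_j(\bar h_j)\le Q_j .\tag{10}$$
Also $n_ja_j\ge\gamma^{-2}$, so the factor in Lemma C.3(3) is at least $1-\gamma/2\ge(1+\gamma)^{-1}$.

**Gain from layer $j\ge1$.** By (4),
$$\int\Lambda\bar h_j\le\Lambda\Big(\frac\beta{4K_j}+\frac{\gamma\beta}{K_{j+1}}\Big)\le\pi_j .$$
With (10) and Lemma C.3(1), this shows that the rank weights of $\Lambda\bar h_j$ lie in $\mathcal W_j$. They remain there if we zero the weights of scores below $\rho$. Lemma C.3(3) gives $\mathsf B_{n_j}G_{\Lambda\bar h_j}\ge G_{h_j}$.

Given $\rho$, layer $j$ adds $\mathbb E\max_{w\in\mathcal W_j}\langle w(R-\rho)\rangle$ to the expected output score. Its batch is independent of $\rho$. By Lemma C.3(2), this gain is at least
$$\int h_j\,(q-\rho)_+\ge\int h_j\,(q-\rho).\tag{11}$$

**Value of layer $0$.** Put $g\triangleq G_{h_0}/(1-T)$. It is concave and nondecreasing, with $g(0)=0$, $g(1)=1$, and $g\le(1+\gamma)G_{h_0}$.

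Since $\Lambda H_0a_0<1\le\int\Lambda\bar h_0$, there is $v\in(a_0,1]$ such that $\tilde h\triangleq\Lambda\bar h_0\mathbf 1_{(0,v)}$ has integral $1$. By (10), the rank weights of $\tilde h$ lie in $\mathcal W_0$. Moreover,
$$G_{\tilde h}=1\wedge\Lambda G_{\bar h_0}\ge1\wedge(1+\gamma)^2g .$$
We claim that $\mathsf B_{n_0}G_{\tilde h}(s)\ge g(s)-\varepsilon/2$ for every $s$.

- If $g(s)\le(1+\gamma)^{-1}$, then $G_{\tilde h}(s)\ge(1+\gamma)g(s)$. The claim follows from Lemma C.3(3).
- Otherwise, concavity gives $g(s/(1+\gamma))\ge(1+\gamma)^{-2}$, so $G_{\tilde h}=1$ on $[s/(1+\gamma),1]$. Cauchy–Schwarz gives $g(s)\le(1+\gamma)\sqrt{\beta s}$, so $s\ge(1+\gamma)^{-4}/\beta$. By Chebyshev's inequality,
$$1-\mathsf B_{n_0}G_{\tilde h}(s)\le\mathbb P\Big(\widehat s<\frac s{1+\gamma}\Big)\le\frac{(1+\gamma)^2}{\gamma^2n_0s}\le\frac{2\beta}{\gamma^2n_0}\le\frac\varepsilon2 .$$

Lemma C.3(2) now yields
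$$\mathbb E\rho\ge\frac1{1-T}\int h_0q-\frac\varepsilon2 .\tag{12}$$

**Regret.** We have $\sum_{j\ge1}\int h_j\le T$. By (11), (12), and (4), the expected output score is at least
$$(1-T)\,\mathbb E\rho+\sum_{j\ge1}\int h_jq\ \ge\ \int(\eta\wedge K_k)\,q-\frac\varepsilon2\ \ge\ V(\widehat r)-\frac\beta{4K_k}-\frac\varepsilon2 .$$
Since $K_k=\beta/(\gamma\varepsilon)$, the regret is at most $\varepsilon$.

**Computational complexity.** We have $n_0\le C\gamma^{-5}\beta(D+1/\varepsilon)$. For $j\ge1$,
$$\pi_jn_j\le\frac{2K_{j+1}^2}{\gamma^3K_j}=8\gamma^{-4}\beta\,2^jD .$$
Since $2^kD\le\varepsilon^{-e_k}$, it follows that $\mathbb E\tau=n_0+\sum_{j\ge1}\pi_jn_j\le C\delta^{-5}\beta\varepsilon^{-e_k}$. ∎

## H Lower Bound under Relaxed Coverage (Proof of Theorem 3.5)

Put $n\triangleq(\theta^{k+2}/\varepsilon)^{e_k}\ge1$ and $\gamma\triangleq\delta/8=(k+1)\theta$. Suppose an oblivious sampler has divergence at most $\kappa b$, regret at most $\varepsilon$, and $\mathbb E\tau\le nb$ on all the instances below. We derive a contradiction.

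**Nested instances.** For $0\le j\le k$, define
$$u_j\triangleq\theta\,n^{-(1-2^{-j})},\qquad p_j\triangleq\frac{u_j^2}b,\qquad z_j\triangleq\theta^{k-j}\,\frac{u_k}{u_j}.$$
The $u_j$ are nonincreasing, $p_j\le\theta u_j\le\theta^2$, and $0<z_0<\dots<z_k=1$. Also
$$nu_{j+1}^2=\theta u_j,\qquad z_iu_i=\theta^{j-i}z_ju_j,\qquad\varepsilon=\theta z_0u_0\le\theta z_ju_j .\tag{13}$$
Let $P_j$ be the score law with mass $p_i$ at $z_i$ for each $i\le j$, and the remaining mass at $0$. Letting a response of score $z$ be correct with probability $z$ makes the verifier calibrated. Let $f_{j,i}$ be the probability under $P_j$ that the output has score $z_i$.

**Under $P_j$, the top score uses almost a full budget.** Upweighting the score $z_j$ alone shows that
$$V(\widehat r)\ge z_j\big(1\wedge m_\beta(p_j)\big)\ge(1-\theta)z_ju_j .$$
For $i<j$, the divergence bound gives $(f_{j,i}-p_i)^2\le\kappa bp_i$. Hence $f_{j,i}\le(\theta+\sqrt{k+1})u_i\le(k+1)u_i$. By (13),
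$$\sum_{i<j}z_if_{j,i}\le(k+1)\frac\theta{1-\theta}\,z_ju_j\le2\gamma z_ju_j .$$
The regret bound and (13) therefore force
$$f_{j,j}\ge(1-2\theta-2\gamma)u_j\ge(1-3\gamma)u_j .\tag{14}$$

**This behavior persists under $P_k$.** Fix $j<k$. Draw a stream of scores from $P_k$, and obtain a $P_j$-stream by changing each score above $z_j$ to $0$. Run the sampler on both streams with the same internal randomness. The runs agree unless the $P_j$-run reads a changed entry.

Whether that run reads a given entry depends only on earlier entries and the internal randomness. So the probability of disagreement is at most
$$\mathbb E_{P_j}[\tau]\sum_{i>j}p_i\le knu_{j+1}^2=k\theta u_j .$$
Together with (14) and $p_j\le\theta u_j$, this gives $f_{k,j}-p_j\ge(1-4\gamma)u_j$. For $j=k$, the same inequality follows directly from (14).

**The budgets add.** Under $P_k$,
$$\chi^2(\nu_{\mathfrak A}\|\mu)\ge\sum_{j=0}^k\frac{(f_{k,j}-p_j)^2}{p_j}\ge(k+1)\Big(1-\frac\delta2\Big)^2b>\kappa b ,$$
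a contradiction. ∎

## I Coverage–Compute Staircase (Proof of Corollary 3.6)

**Part 1.** For $\kappa=1$, combine part 1 of Theorem 3.4 with Theorem 3.5 at $k=1$ and $\delta=1/2$. For $k<\kappa<k+1$, choose $\delta>0$ with $(1+\delta)k\le\kappa\le(1-\delta)(k+1)$, and apply both theorems.

**Part 2.** Put $\ell\triangleq\log_2(1/\varepsilon)$ and $\delta=\zeta/2$, and let $\ell$ be large.

For $\kappa=(1+\zeta)\log_2\ell$, take $k=\lceil\log_2\ell\rceil$. Then $(1+\delta)k\le\kappa$ and $\varepsilon^{-e_k}=\varepsilon^{-1}2^{\ell/(2^k-1)}\le4/\varepsilon$. Theorem 3.4 gives the upper bound, and Lemma 2.2 gives the lower bound.

For $\kappa=(1-\zeta)\log_2\ell$, take $k=\lceil(1-\delta)\log_2\ell\rceil$. Then $\kappa\le(1-\delta)(k+1)$. Also $(k+2)\log_2(1/\theta)=O(\log\ell\,\log\log\ell)$, so $\varepsilon\le\theta^{k+2}$. Theorem 3.5 yields
$$\log_2\frac{\varepsilon\mathsf N}b\ge\frac\ell{2^k-1}-2(k+2)\log_2\frac1\theta\ge\frac12\ell^{\delta}-O(\log\ell\,\log\log\ell)\to\infty .\qquad∎$$
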